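# Tight Label Bounds for Blockwise Additive Updates on Gaussian Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— The passive-aggressive active learner for trapezoidal data streams ($\mathrm{PAA_{TS}}$) moves the weights of existing and new features with one common step size. We determine how many labels this costs and how many can be saved by adding step sizes. We consider noiseless standard Gaussian streams whose $d$ features arrive in $K$ equal groups. A $B$-block learner keeps one weight vector, queries on the basis of its blockwise scores, and has separate step sizes for at most $B$ blocks of features, which it may merge but not split. For fixed $B$, mistake rate $\varepsilon\le 1/(200K)$, groups of at least $\max(32,\ln(K/\varepsilon))$ features, and polynomially long intervals between arrivals, the optimal number of labels in this class is**

$$\Theta\Big(d\,\big(K\ln\tfrac1\varepsilon\big)^{\frac{1}{2B-1}}+d\ln\tfrac1\varepsilon\Big).$$

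**The case $B=1$ contains $\mathrm{PAA_{TS}}$ and its binary variants. Hence no choice of margin-based query rule or step size avoids a factor of order $K$ over the cost in a fixed feature space. Under the same assumptions, one step size for the existing features and one for the newest group give $\Theta(d\sqrt K+d\ln(1/\varepsilon))$ labels.**

***Index Terms*— Label complexity, lower bounds, online active learning, passive-aggressive learning, trapezoidal data streams.**

## I. Introduction

In a trapezoidal data stream, later instances carry more features than earlier ones [2]. Liu, Fan, Li, and Gao [1] proposed $\mathrm{PAA_{TS}}$ for classifying such streams with few labels. It splits the classifier into a part for the existing features and a part for the new ones, and updates both with the same passive-aggressive (PA) step size. Its mistake bounds have the same form as those for a fixed feature space [3].

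Those bounds do not count labels, so they leave open whether the growth of the feature space has a price. There is a reason to expect one. New weights need large steps, while accurately learned old weights tolerate only small steps. A second step size postpones this conflict, but the new features must eventually join the old ones, and they bring their errors with them.

We quantify this price on noiseless Gaussian streams that grow as in the experiments of [1], by equally many features after equally many instances. Our contributions are the following.

1) We prove a lower bound for all learners that update one weight vector additively on at most $B$ mergeable blocks and query on the basis of blockwise scores (Theorem 1). For $B=1$ and 32 features per arrival, a mistake rate of $c/\sqrt d$ requires $\Omega(d^2)$ labels, however long the stream is. Without growth, $O(d\ln d)$ labels suffice on a long stream.

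2) We give an algorithm in the same class that works for every target when arrivals are polynomially far apart (Theorem 2). For fixed $B$, groups of at least logarithmic size, and $\varepsilon\le1/(200K)$, the two bounds agree up to constants. The exponents of $K$ for $B=1,2,3,\dots$ are $1,\frac13,\frac15,\dots$.

3) In the same regime, giving the existing and new parts of [1] separate step sizes yields the exponent $\frac12$. This split is therefore not the best use of two blocks.

The lower bounds concern this family of update rules. They do not apply to arbitrary learners.

Section II reviews earlier work. Section III defines the model and proves the lower bound, and Section IV gives the algorithm. Section V compares the update strategies, and Section VI concludes.

## II. Related Work

### A. Learning With a Growing Feature Space

Zhang *et al.* [2] adapted the PA update [4] to fully labeled trapezoidal streams. Liu *et al.* [1] added the randomized margin-based queries of [3], [5]. Growing feature sets have also been analyzed through regret bounds [6] and change-point methods [7], and active learning of a drifting halfspace is studied in [8]. We know of no earlier label lower bound that is caused by the arrival of features.

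### B. Online Active Learning and Step Sizes

In a fixed dimension with spherically symmetric data, modified perceptrons reach error $\varepsilon$ with $\tilde O(d\ln(1/\varepsilon))$ labels [9], [10], which is nearly optimal [11]. Cui *et al.* [12] recently optimized query schedules for such updates on Gaussian data. These methods use one step size per round, so a single step size is no obstacle without growth. Dasgupta *et al.* [9] also prove a lower bound for the standard perceptron step, which a different step size avoids. Our bound covers all step sizes.

The closest separation is due to Streeter and McMahan [13]. They construct online convex problems on which per-coordinate rates give smaller regret than every nonincreasing global rate. We allow arbitrary adaptive rates, use isotropic data, and determine the cost for each fixed number of blocks. Blockwise rates are studied algorithmically in [14], and rotational symmetry is used to prove lower bounds in [15].

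Two ingredients of our algorithm are borrowed. Its subroutine is a version of the localized perceptron [9], [10], [16]. Its merging schedule follows the static-to-dynamic transformations of Bentley and Saxe [17], where $K$ insertions into a fixed number $B$ of components cost order $K^{1+1/B}$. Our exponent differs because a learner can refine a small block before merging it, and so postpone the repair of a large one.

## III. Label Lower Bounds for Trapezoidal Data Streams

### A. Problem Setting and Background

The $d=sK$ features form $K$ *groups* of $s$ features each. The stream has $K$ *stages* of $N$ rounds, and $T=KN$. In stage $k$, the instances are independent and

$$\mathbf x_t\sim\mathcal N(0,I_{sk}),\qquad y_t=\operatorname{sign}(\mathbf u_{\le k}\cdot\mathbf x_t).$$

Here $\mathbf u_{\le k}$ is the restriction of a target $\mathbf u\in\mathbb R^d$ to the first $k$ groups, and $\mathbf u_{\le1}\ne0$. Almost surely, a multiple of $\mathbf u$ satisfies the separability assumption of [1, Theorem 1].

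Let $M$ be the number of mistakes and $Q$ the number of queried labels. A learner has *mistake rate* $\varepsilon$ if $\mathbb EM\le\varepsilon T$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\ln_+=\max(\ln,0)$.

If absent weights are read as zeros, $\mathrm{PAA_{TS}}$ computes $f_t=\mathbf w\cdot\mathbf x_t$ and queries with probability $\delta/(\delta+1+|f_t|)$. After a query it sets $\mathbf w\leftarrow\mathbf w+\tau_ty_t\mathbf x_t$, where $\tau_t$ is a function of $f_t$, $y_t$, and $\|\mathbf x_t\|$.

### B. Blockwise Learners

*Definition 1:* A *$B$-block learner* holds a vector $\mathbf w$ and a partition of the present groups into blocks. A superscript $b$ denotes restriction to block $b$.

1) At the start of a stage, the new group becomes a block with zero weights.
2) Before each round, the learner may merge blocks, two at a time, and must leave at most $B$. Blocks are never split.
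3) The learner receives the scores $f^b=\mathbf w^b\cdot\mathbf x_t^b$, makes a prediction, and decides whether to query.
4) If it queries, it receives $y_t$ and the norms $\|\mathbf x_t^b\|$, chooses real numbers $\alpha_b,\tau_b$, and sets

$$\mathbf w^b\leftarrow\alpha_b\mathbf w^b+\tau_b\mathbf x_t^b\quad\text{for every block } b.\tag{1}$$

Each choice may be any randomized measurable function of the parameters, all instances of earlier rounds, and everything received so far.

The algorithms $\mathrm{PAA_{TS}}$, $\mathrm{PAA_{TS}}$-I, and $\mathrm{PAA_{TS}}$-II are 1-block learners for all parameter values. So are the baselines RPE-TS, PEA-TS, and $\mathrm{RPA_{TS}}$ of [1]. One can view $B$ as the number of age classes of features that the learner distinguishes.

### C. Analysis of the Lower Bound

Throughout this subsection, $s\ge32$, the target is $\mathbf u=s^{-1/2}(1,\dots,1)$, and the learner is a $B$-block learner with mistake rate $\varepsilon\le1/(200\sqrt K)$ on this target. Because the target is fixed, the learner may be designed with knowledge of it.

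The *size* $n_b$ of a block is its number of groups, so $\|\mathbf u^b\|^2=n_b$. Its *residual* is

$$\rho_b=\operatorname{dist}(\mathbf u^b,\operatorname{span}\mathbf w^b)^2\le n_b,\qquad\text{and we put } S=\sum_b\rho_b.$$

A new block has residual 1. A merged block has residual at least the sum of the residuals of its parts.

A prime denotes the value after an update. The symbol $\mathbb E_q$ denotes expectation in a queried round, given the past, the learner's randomness, and the current scores.

Let $\mathbf e^b$ and $\mathbf z^b$ be the components of $\mathbf u^b$ and $\mathbf x_t^b$ orthogonal to $\mathbf w^b$. Given the past and the scores, the $\mathbf z^b$ are independent standard Gaussian vectors in spaces of dimensions $m_b\in\{sn_b-1,sn_b\}$. Put $R_b=\|\mathbf z^b\|$, and let $\omega_b$ be the cosine of the angle between $\mathbf z^b$ and $\mathbf e^b$. Then

$$y_t=\operatorname{sign}\Big(A+\sum_b\sqrt{\rho_b}\,R_b\,\omega_b\Big),\tag{2}$$

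where $A=\sum_b(\mathbf u^b-\mathbf e^b)\cdot\mathbf x_t^b$ is determined by the scores. All the $R_b$ and $\omega_b$ are independent, and $\omega_b$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{m_b}$.

The variable $W_b=\omega_b^2/(1-\omega_b^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{m_b-1}$ variables. Therefore

$$\mathbb EW_b=\frac1{m_b-3}\le\frac{2}{sn_b},\qquad \mathbb EW_b^2=\frac3{(m_b-3)(m_b-5)}.\tag{3}$$

Update (1) stays in $\operatorname{span}(\mathbf w^b,\mathbf z^b)$, so

$$\rho_b'\ge\rho_b(1-\omega_b^2)=\rho_b/(1+W_b).\tag{4}$$

In particular, all residuals remain positive almost surely.

Set $\eta=\varepsilon\sqrt K\le1/200$. Call stage $k$ *late* if $k>K/2$, and *good* if $S\le\eta$ when one of its instances arrives.

*Lemma 1:* The following hold.

1) In stage $k$, the conditional probability of a mistake is at least $\sqrt{S/k}/\pi$.
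2) The expected number of good late stages is at least $K/4$.
3) Let $P$ be the total residual of a nonempty set of blocks, chosen before the round, all of size at least $L>0$. Then $\mathbb E_q\ln_+(P/P')\le2/(sL)$.

*Proof:* In (2), $A$ and the sum are independent centered Gaussians with variances $k-S$ and $S$, and the sum is independent of the scores. The best prediction is $\operatorname{sign}A$, which errs with probability $\arcsin(\sqrt{S/k})/\pi$. This proves 1).

Summing over the rounds gives $\sum_t\mathbb E\sqrt{S_t}\le\pi\eta T$. A stage that is not good contributes at least $N\sqrt\eta$. The expected number of such stages is thus at most $\pi\sqrt\eta K\le K/4$, which proves 2).

By (4) and the convexity of $-\ln$, we have $\ln_+(P/P')\le\sum_b(\rho_b/P)\ln(1+W_b)$, where the sum runs over the chosen blocks. Now (3) proves 3). ■

The next lemma recovers the usual cost of learning in a fixed space. Define

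$$\Psi=\sum_bn_b\ln(n_b/\rho_b),$$

a sum of nonnegative terms.

*Lemma 2:* At any fixed round, $\mathbb E\Psi\le2B\,\mathbb EQ/s$. Moreover, $\mathbb EQ\ge d\ln(1/\varepsilon)/(4B)$.

*Proof:* Initially $\Psi=0$, and arrivals leave it unchanged. Merges do not increase it, by the log-sum inequality. By Lemma 1, a query increases it by at most $2B/s$ in expectation. This gives the first claim.

Some round of a late stage $k$ has mistake probability at most $2\varepsilon$, so $\mathbb E\sqrt{S/k}\le2\pi\varepsilon$ in that round. The log-sum and Jensen inequalities give

$$\mathbb E\Psi\ge k\,\mathbb E\ln(k/S)\ge K\ln\frac1{2\pi\varepsilon}\ge\frac K2\ln\frac1\varepsilon .$$

The second claim follows. ■

We next show that the residual of one block acts as label noise for every other block. Below this noise level, the precision $1/\rho_b$ can only grow additively.

*Lemma 3:* For distinct blocks $a$ and $b$,

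$$\mathbb E_q\frac1{\rho_b'}\le\frac1{\rho_b}+\frac{C}{s\,n_b\min(1,\rho_a)}.$$

*Proof:* If $\rho_b\ge1/2$, use (3) and (4). Suppose that $\rho_b<1/2$, so that $\mathbf w^b\neq0$. We omit the subscript $b$ from $\rho,m,R,\omega,W$. Condition further on all the norms. The coefficients of the update are then functions of the label $y$.

*Step 1 (geometry).* Let $\hat{\mathbf w},\hat{\mathbf z}$ be the unit vectors along $\mathbf w^b,\mathbf z^b$, and let $\lambda=\mathbf u^b\cdot\hat{\mathbf w}$. Then $\lambda^2=n_b-\rho>\rho$. A nonzero updated vector has direction $\hat{\mathbf w}\cos\phi+\hat{\mathbf z}\sin\phi$, where $\phi$ depends only on $y$. With $\xi=\lambda\sin\phi/\sqrt\rho$,

$$\frac{\rho'}\rho=1-\omega^2+(\xi-\omega\cos\phi)^2=1+\xi^2-Y,\qquad Y=2\xi\omega\cos\phi+\omega^2\sin^2\phi .$$

Put $\psi=1/(1+\xi^2)$ and $q=\sqrt{1-\psi}$. Then

$$\frac\rho{\rho'}=\psi+\psi^2Y+\psi^2Y^2\frac\rho{\rho'}.$$

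On the right, use $Y^2\le8\xi^2\omega^2+2\omega^4\sin^4\phi$ and $\rho/\rho'\le1/(1-\omega^2)$. With $\beta=\psi^2\xi\cos\phi$, which satisfies $|\beta|\le q$, we obtain

$$\rho/\rho'-1\le-q^2+2\beta\omega+8q^2W+3W\sin^2\phi.$$

Since $\xi^2\ge\sin^2\phi$, we have $\sin^2\phi\le2q^2$. Hence

$$\rho/\rho'-1\le F_y(\omega):=-q^2(1-14W)+2\beta\omega.\tag{5}$$

If the updated vector is zero, (5) holds with $q=\beta=0$. For each fixed $y$, (3) and $m\ge31$ give

$$\mathbb EF_y(\omega)\le-q^2/2,\qquad\operatorname{Var}F_y(\omega)\le Cq^2/m.\tag{6}$$

*Step 2 (information in the label).* This step is a Cramér–Rao-type argument. The density $\varphi$ of $\omega_a$ is proportional to $(1-x^2)^{(m_a-3)/2}$ on $[-1,1]$. By (3), its Fisher information is

$$I=\int\frac{\dot\varphi^2}{\varphi}=(m_a-3)^2\,\mathbb E[W_a+W_a^2]=\frac{(m_a-3)(m_a-2)}{m_a-5},$$

where a dot denotes a derivative. The Cauchy–Schwarz inequality, applied to the integral of $\dot\varphi$ over either tail, gives

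$$\varphi(x)^2\le I\min\{\Pr(\omega_a<x),\Pr(\omega_a>x)\}.$$

Let $p_y(\omega)$ be the probability of label $y$ given $\omega$. By (2), it is an average of tail probabilities of $\omega_a$ at thresholds that are affine in $\omega$. Differentiating and applying Jensen's inequality yields

$$\dot p_y^{\,2}\le\kappa\, p_y,\qquad\kappa=\frac{\rho R^2I}{\rho_aR_a^2}.$$

The Poincaré inequality on the unit sphere of $\mathbb R^m$ states that $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2/(m-1)$ for $C^1$ functions $G$ [18]. Thus $\operatorname{Var}p_y\le\kappa\bar p_y/(m-1)$, where $\bar p_y=\mathbb Ep_y$.

*Step 3 (combination).* By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E[p_yF_y]\le-\frac{\bar p_yq^2}2+\frac{Cq\sqrt{\bar p_y\kappa}}{m}\le\frac{C\kappa}{m^2}.$$

Sum over the two labels and average over the norms. Since $\mathbb ER^2=m$ and $\mathbb ER_a^{-2}=1/(m_a-2)$, we have $\mathbb E\kappa\le2m\rho/\rho_a$. Therefore $\mathbb E_q[\rho/\rho']\le1+C\rho/(m\rho_a)$, which proves the lemma. ■

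Suppose now that a small block is merged into a much larger one. If the small block is accurate, Lemma 3 says that it was expensive to learn. If it is inaccurate, it damages the large block, and Lemma 1 says that the repair is expensive. One potential function accounts for both costs.

*Lemma 4:* Let $\ell\ge1$, $\mu\ge32B$, $H=36B^2\ell$, and $L=\mu^2H\le K/(2B)$. Call a stage *marked* if it is good and late and no block has size in $[\ell,L)$ in its first round. If the expected number of marked stages is at least $K/(4B)$, then $\mathbb EQ\ge c\,d\mu/B^3$.

*Proof:* Consider the period that begins when the first instance of the first late stage arrives. Call a block *big* if its size is at least $L$, and *small* if its size is at most $H$. A big block exists throughout this period. Even just after an arrival, there are at most $B$ small blocks.

Let $P$ be the total residual of the big blocks and let $\tilde P=\min(P,1)$. Let $D$ be the sum of $\ln_+(P/P')$ over the queried rounds. By Lemma 1, $\mathbb ED\le2\mathbb EQ/(sL)$. Let $F$ be the total size of the small blocks that are merged into big blocks at moments when $P\le1/2$.

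*Step 1 (many such merges occur).* Divide the late stages into windows of $J=\lceil32B^2\ell\rceil$ consecutive stages, the last possibly shorter. There are at most $2K/J$ windows. Suppose that a window contains $\nu\ge1$ marked stages, the first being $k$ and the last $k'$.

In the first rounds of stages $k$ and $k'$, the blocks that are not big have total size at most $B\ell$. Between these rounds, their total size is at most $B\ell+J\le H$. So they are all small, and they cannot form a big block among themselves. Consequently, small blocks of total size at least $k'-k-B\ell\ge\nu-2B\ell$ are merged into big blocks between these rounds.

If $P\le1/2$ throughout this interval, all these merges count toward $F$. Otherwise $P$ falls from above $1/2$ to at most $\eta$ within the window, because stage $k'$ is good. Only queries can lower $P$, so the window then contributes at least 1 to $D$, while $\nu\le H$.

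In both cases, the window contributes at least $\nu-2B\ell$ to $F+HD$. Summing over the windows gives

$$\mathbb EF\ge\frac K{4B}-\frac{4B\ell K}J-H\,\mathbb ED\ge\frac K{8B}-\frac{2\,\mathbb EQ}{s\mu^2}.\tag{7}$$

*Step 2 (the potential).* Define

$$g(n,\zeta)=\frac{n^2}{n/\mu+H\zeta},\qquad\Phi=L\ln\tilde P-\sum_{b\text{ small}}g(n_b,\rho_b/\tilde P)\le0 .$$

The function $g$ is at most $\mu n$ and decreases in $\zeta$. It is subadditive in $(n,\zeta)$ by the Cauchy–Schwarz inequality. The derivative of each $g$-term with respect to $\ln\tilde P$ lies in $[0,g]$, and the terms sum to at most $B\mu H\le L/2$. Hence, with the small blocks held fixed,

$$L/2\le\partial\Phi/\partial\ln\tilde P\le L.\tag{8}$$

We examine the four kinds of events.

1) *An arrival* lowers $\Phi$ by $g(1,1/\tilde P)\le1/H$.

2) *A merge* never lowers $\Phi$. If the result is small, this follows from the subadditivity and monotonicity of $g$. Otherwise $g$-terms can only disappear and $P$ can only increase, so (8) applies.

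3) *A merge counted in $F$*, of a small block $b$, raises $\Phi$ by at least $\mu n_b/4$. Indeed, put $\zeta=\rho_b/P$. The term $g(n_b,\zeta)$ disappears, and $\tilde P$ is multiplied by at least $\min(1+\zeta,2)$. By (8), the gain is at least
$$g(n_b,\zeta)+\tfrac L4\min(\zeta,1).$$
If $\zeta\le n_b/(\mu H)$, the first term is at least $\mu n_b/2$. Otherwise the second is at least $\mu n_b/4$.

4) *A query* lowers $\Phi$ by at most $CB^2/s$ in expectation. Indeed, by (8),
$$\Phi-\Phi'\le L\ln_+\frac P{P'}+\sum_{b\text{ small}}\Big[g(n_b,\rho'_b/\tilde P)-g(n_b,\rho_b/\tilde P)\Big].$$
The first term has expectation at most $2/s$. As a function of $1/\rho_b$, the quantity $g(n_b,\rho_b/\tilde P)$ is increasing and concave, with slope at most $n_b^2\tilde P/H$. Some big block $a$ has $\min(1,\rho_a)\ge\tilde P/B$. By Jensen's inequality and Lemma 3, each bracket has expectation at most $CBn_b/(sH)\le CB/s$.

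*Step 3 (summation).* For any big block $a$, we have $L\ln(1/\tilde P)\le n_a\ln(n_a/\rho_a)\le\Psi$. So $\Phi\ge-\Psi-B\mu H$ at the start of the period, and $\Phi\le0$ at its end. Lemma 2 and the four estimates give

$$\frac\mu4\,\mathbb EF\le\frac{CB^2}s\,\mathbb EQ+B\mu H+\frac KH .$$

Here $B\mu H+K/H\le K/(2B)\le\mu K/(64B)$. Inserting (7), we conclude that $\mu K/(64B)\le CB^2\,\mathbb EQ/s$. ■

With only $B$ blocks, either the newest group shares a large block or the block sizes leave a gap. This observation gives the main result.

*Theorem 1:* Let $s\ge32$, $K,N,B\ge1$, and $0<\varepsilon\le1/(200\sqrt K)$. Every $B$-block learner with mistake rate $\varepsilon$ on the Gaussian trapezoidal stream with target $s^{-1/2}(1,\dots,1)$ satisfies

$$\mathbb EQ\ \ge\ \frac{c\,d}{B^4}\left[\Big(K\ln\frac1{\varepsilon\sqrt K}\Big)^{\frac1{2B-1}}+\ln\frac1\varepsilon\right].$$

*Proof:* Put $\Gamma=\ln(1/\eta)$ and $\mu=(K\Gamma)^{1/(2B-1)}/(6B)$. By Lemma 2, it suffices to show that $\mathbb EQ\ge c\,d\mu/B^3$. Lemma 2 also gives this when $\mu<32B$, so assume that $\mu\ge32B$. Define

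$$L_j=\frac\mu\Gamma(6B\mu)^{2j}\quad(0\le j\le B-1),\qquad\text{so that } L_{B-1}=\frac K{6B}.$$

Consider the first round of a good late stage. Say that the stage has type 0 if the block containing the newest group has size at least $L_0$. Otherwise, one block has size below $L_0$ and another has size above $L_{B-1}$. The remaining blocks, at most $B-2$ in number, miss one of the $B-1$ intervals $[L_{j-1},L_j)$. Let the type be the least such $j$. By Lemma 1, some type occurs at least $K/(4B)$ times in expectation.

If this type is $j\ge1$, then $L_0>1$, and Lemma 4 applies with $\ell=L_{j-1}$ and $L=L_j$.

Suppose that it is type 0. In such a stage, follow the block containing the newest group. Its size stays at least $L_0$. Its residual starts at 1 or more and reaches $\eta$ or less, and merges do not lower it. Thus queries lower its logarithm by a total of at least $\Gamma$. Apply Lemma 1 to all queried rounds in which the block containing the newest group has size at least $L_0$. This gives

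$$\frac{\Gamma K}{4B}\le\frac{2\,\mathbb EQ}{sL_0},$$

that is, $\mathbb EQ\ge d\mu/(8B)$. ■

## IV. A Matching Algorithm for Trapezoidal Data Streams

In this section, $s\ge1$ and the target is arbitrary and unknown. Let $0<\varepsilon\le1/4$, and put

$$\varepsilon_0=\varepsilon/4,\qquad\Lambda=\ln(1/\varepsilon),\qquad\bar s=s+\ln(K/\varepsilon).$$

### A. Refitting in a Subspace

Write $\hat{\mathbf u}$ for the unit vector along $\mathbf u_{\le k}$ in the current stage. The learner always predicts $\operatorname{sign}(\mathbf w\cdot\mathbf x)$. Algorithm 1 improves a unit vector $\mathbf w$ inside a subspace $V$ containing it. The absolute constants $c_0$ and $C_0$ are sufficiently small and sufficiently large, respectively, and $\Pi_V$ is the orthogonal projection onto $V$.

**Algorithm 1** $\mathrm{Refit}(V,r_0,\Delta)$

Set $m=\dim V+\lceil C_0\ln(K/\varepsilon)\rceil$. For $r=r_0,r_0/2,\dots$, ending with the first value that is at most $\Delta$, run the following *phase*.

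1. Set $\sigma=\max(\sqrt r,\varepsilon_0)$, $\tau=c_0r/(\sigma m)$, and $p=\tau/(12\sigma)$.
2. In each round, compute $f=\mathbf w\cdot\mathbf x$ and query with probability $\exp(-(\sigma^{-2}-1)f^2/2)$.
3. After a query, put $\mathbf z=\Pi_V\mathbf x-f\mathbf w$ and set $\mathbf w\leftarrow(\mathbf w+\tau y\mathbf z)/\|\mathbf w+\tau y\mathbf z\|$.
4. End the phase after $\lceil2/p\rceil$ queries.

Each round of a phase is queried with probability exactly $\sigma$. Given a query, $f\sim\mathcal N(0,\sigma^2)$, and the component of $\mathbf x$ orthogonal to $\mathbf w$ is an independent standard Gaussian. A phase uses at most $Cm\sigma^2/r$ labels.

Let $\gamma=\|\Pi_V\hat{\mathbf u}\|$, $\mathbf v=\Pi_V\hat{\mathbf u}/\gamma$, and $X=\|\mathbf w-\mathbf v\|^2$. Then

$$\mathbf w\cdot\hat{\mathbf u}=\gamma(1-X/2),\qquad\sin^2\angle(\mathbf w,\hat{\mathbf u})\le\operatorname{dist}(\hat{\mathbf u},V)^2+X.\tag{9}$$

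*Lemma 5:* Suppose that $r\le1$ and $\operatorname{dist}(\hat{\mathbf u},V)\le\varepsilon_0$, and that a phase starts with $X\le2r$ and is given enough rounds to finish. With probability at least $1-3e^{-m/2}$, we have $X\le3r$ throughout the phase and $X\le r$ at its end.

*Proof:* Since $\mathbf z\perp\mathbf w$, the normalization is a projection onto the unit ball. Hence

$$X'\le X-2\tau Y+\tau^2\|\mathbf z\|^2,\qquad Y=y\,\mathbf v\cdot\mathbf z.$$

Suppose that $X\le3r$. Let $\mathbf v_\perp$ be the component of $\mathbf v$ orthogonal to $\mathbf w$, so that $\|\mathbf v_\perp\|^2=X(1-X/4)\in[X/4,X]$. Given a query, $\mathbf v\cdot\mathbf z$ and $\hat{\mathbf u}\cdot\mathbf x$ are centered and jointly Gaussian, with covariance $\gamma\|\mathbf v_\perp\|^2$. By (9), the second has variance at most $\sigma^2+\varepsilon_0^2+3r\le5\sigma^2$. Therefore

$$\mathbb EY\ge\sqrt{\frac2\pi}\,\frac{\gamma X}{4\sqrt5\,\sigma}\ge\frac X{12\sigma}.$$

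Also, $|Y|$ is the absolute value of a centered Gaussian of variance at most $X$. So $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{C\lambda^2X}$ for all real $\lambda$ [19, Secs. 2.5–2.6]. Moreover, $\mathbb Ee^{\lambda\|\mathbf z\|^2}\le e^{2\lambda m}$ for $0\le\lambda\le1/4$.

Put $\theta=2m/r$, so that $\theta\tau^2=24c_0p$. For small $c_0$, the Cauchy–Schwarz inequality gives the conditional bound

$$\mathbb Ee^{\theta X'}\le\exp\big(\theta X(1-2p+C\theta\tau^2)+2\theta\tau^2m\big)\le\exp\big((1-p)\theta X+pm\big).\tag{10}$$

Let $X_i$ be the value after $i$ queries, and let $n=\lceil2/p\rceil$. By convexity, the right side of (10) is at most $e^{\theta X}+pe^m$. The process $e^{\theta X_i}$, stopped when $X_i>3r$, thus has expectation at most $e^{4m}+npe^m\le2e^{4m}$ at time $n$. By Markov's inequality, $X$ exceeds $3r$ with probability at most $2e^{-2m}$.

Next, let $\phi_i=\ln\mathbb E[e^{\theta X_i}\mathbb I(X_0,\dots,X_{i-1}\le3r)]$. By (10) and Jensen's inequality, $\phi_{i+1}\le(1-p)\phi_i+pm$. Since $\phi_0\le4m$, we get $\phi_n\le m+3me^{-2}\le3m/2$. So the probability that $X$ stays at most $3r$ but ends above $r$ is at most $e^{-m/2}$. ■

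### B. Blockwise Active Learning Algorithm

The algorithm has integer parameters $h\ge1$ and $\mu\ge2$ with $K<h\mu^{2B-2}$. In stage $k$, for $0\le j\le B-1$, let the *cut point* $k_j$ be the largest multiple of $h\mu^{2j}$ below $k$. Thus $0=k_{B-1}\le\dots\le k_0<k$.

Let $V_j$ be spanned by the restriction of the current $\mathbf w$ to the groups $1,\dots,k_j$ and by all coordinates of the groups $k_j+1,\dots,k$. Then $\mathbf w\in V_j$ and $\dim V_j\le1+sh\mu^{2j}$.

**Algorithm 2** Blockwise active learning

In stage $k=1,\dots,K$:

1. Merge so that the blocks are the nonempty intervals of groups among $(k_{B-1},k_{B-2}],\dots,(k_1,k_0],(k_0,k]$.
2. If $k=1$, query the first instance and set $\mathbf w=y\mathbf x/\|\mathbf x\|$.
3. Run $\mathrm{Refit}(V_0,1,\varepsilon_0^2)$.
4. If $h$ divides $k$, let $i$ be the largest integer such that $h\mu^i$ divides $k$, and let $j=\lceil i/2\rceil$. Merge the groups in $(k_j,k]$ and run $\mathrm{Refit}(V_j,2\varepsilon_0^2,\Delta_i)$. Here $\Delta_i=\varepsilon_0^2/(2B\mu)$ for even $i$, and $\Delta_i=\varepsilon_0^2/(2B)$ for odd $i$.
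5. Make no further queries in this stage.

If a stage ends during a refit, make no more queries and keep a single block.

In Step 4 we have $i\le2B-3$. An even $i$ refines a block before it joins an older one. An odd $i$ removes the error that a block has accumulated from $\mu$ such additions.

### C. Analysis of the Label Bound

*Lemma 6:* Suppose that $B,\mu\le K/\varepsilon$, and let $\bar Q=CK\bar s\,(h\Lambda+B^2\mu)$ with $C$ sufficiently large. Algorithm 2 is a $B$-block learner and makes at most $\bar Q$ queries. If $N\ge16\bar Q/\varepsilon$, it has mistake rate $\varepsilon$ for every target.

*Proof:* *Admissibility.* An update in $V_j$ multiplies the weights of the groups $1,\dots,k_j$ by a common scalar, which is almost surely nonzero. On the block $(k_j,k]$, it combines $\mathbf w$ and $\mathbf x$ linearly. All coefficients are determined by the past, the scores, the norms, and the label, so the update has the form (1).

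The $l$th cut point of stage $k+1$ is $k$ if $h\mu^{2l}$ divides $k$, and is $k_l$ otherwise. In the latter case, if Step 4 was run, then $2l>i$. So $l\ge j$, and the boundary $k_l$ was kept. Hence no block is ever split.

*Labels.* Step 3 has $O(\Lambda)$ phases with $\sigma^2/r\le2$ and $m\le C\bar sh$. It uses $O(\bar sh\Lambda)$ labels per stage. Step 4 uses

$$O(\bar sh\mu^{2j}\varepsilon_0^2/\Delta_i)=O(B\bar sh\mu^{i+1})$$

labels. Each of the $2B-2$ values of $i$ occurs in at most $K/(h\mu^i)$ stages. The total is at most $\bar Q$.

*Accuracy.* Say that a *failure* occurs when a phase violates the conclusion of Lemma 5 or a stage ends during a refit. We show by induction that, until the first failure, every phase starts under the hypotheses of Lemma 5.

Let $a(k)$ be the value of $\sin^2\angle(\mathbf w,\hat{\mathbf u})$ at the end of stage $k$, with $a(0)=0$. Consider a refit in $V_j$ in stage $k$. No stage strictly between $k_j$ and $k$ is a multiple of $h\mu^{2j}$. So every refit after stage $k_j$ has used an index at most $j$, and hence a cut point at least $k_j$. The weights of the groups $1,\dots,k_j$ have therefore only been rescaled, which gives

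$$\operatorname{dist}(\hat{\mathbf u},V_j)^2\le a(k_j).\tag{11}$$

If $h$ divides $k$, let $e_0,\dots,e_{2B-3}$ be the base-$\mu$ digits of $k/h$, and put

$$U(k)=\sum_{l\text{ even}}e_l/\mu+\#\{l\text{ odd}:e_l\ne0\}\le2B .$$

In Step 4, passing from $k$ to $k_j$ lowers $e_i$ by one if $i$ is even, and sets the nonzero digit $e_i$ to zero if $i$ is odd. In both cases, $\Delta_i=\varepsilon_0^2(U(k)-U(k_j))/(2B)$. By (9) and (11), $a(k)\le a(k_j)+\Delta_i$. Inductively, $a(k)\le\varepsilon_0^2U(k)/(2B)\le\varepsilon_0^2$ for all multiples $k$ of $h$. So (11) supplies the distance hypothesis.

It remains to check the initial value of $X$ in each refit. Step 3 starts with $\mathbf w\cdot\hat{\mathbf u}\ge0$, by Step 2 or by (9) for the previous stage, so $X\le2$. It ends with an acute angle whose squared sine is at most $2\varepsilon_0^2$. Step 4 therefore starts with $X\le2-2\,\mathbf w\cdot\hat{\mathbf u}\le4\varepsilon_0^2$, as required. Within a refit, each phase supplies the hypothesis of the next.

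*Mistakes.* There are $O(K\ln(K/\varepsilon))$ phases. Every round of a phase is queried with conditional probability at least $\varepsilon_0$, and $N\varepsilon_0\ge4\bar Q$. By Chernoff's bound, a given stage ends during a refit with probability at most $e^{-c\bar Q}$. Together with Lemma 5, this bounds the probability of a failure by $\varepsilon/4$.

An acute angle $\vartheta$ between $\mathbf w$ and $\hat{\mathbf u}$ gives mistake probability $\vartheta/\pi\le(\sin\vartheta)/2$. Before a failure, a round of a phase is thus a mistake with probability at most $\sigma$. This is trivial for $r=1$, and follows from (9) and $X\le3r$ for $r\le1/2$. Since $\sigma$ is also the query probability, these rounds and Step 2 contribute at most $\bar Q$ expected mistakes. Every other round before a failure has mistake probability at most $\varepsilon_0$. Hence

$$\mathbb EM\le\bar Q+\varepsilon_0T+\varepsilon T/4\le\varepsilon T.\qquad\blacksquare$$

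*Theorem 2:* Let $s\ge1$, $1\le B\le K$, and $0<\varepsilon\le1/4$. Put

$$\bar Q=CK\big(s+\ln(K/\varepsilon)\big)\Big[B^2(K\Lambda)^{\frac1{2B-1}}+\Lambda\Big].$$

If $N\ge16\bar Q/\varepsilon$, there is a $B$-block learner that makes at most $\bar Q$ queries and has mistake rate $\varepsilon$ on the Gaussian trapezoidal stream for every target. It takes $O(d)$ arithmetic operations per round.

*Proof:* Apply Lemma 6 with $\mu=\lfloor(K\Lambda)^{1/(2B-1)}\rfloor+1$ and $h=\lceil\mu/\Lambda\rceil$. Then $2\le\mu\le K/\varepsilon$, $h\mu^{2B-2}\ge\mu^{2B-1}/\Lambda>K$, and $h\Lambda\le\mu+\Lambda$. Each round needs a constant number of vector operations. ■

## V. Comparison of Update Strategies

Let $Q_B^*$ be the least worst-case value of $\mathbb EQ$ among $B$-block learners that have mistake rate $\varepsilon$ for every target.

*Corollary 1:* Suppose that $1\le B\le K$, $\varepsilon\le1/(200K)$, $s\ge\max(32,\ln(K/\varepsilon))$, and $N\ge CB^2dK\Lambda/\varepsilon$. Then

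$$\frac c{B^4}\ \le\ \frac{Q_B^*}{d\,\big[(K\Lambda)^{1/(2B-1)}+\Lambda\big]}\ \le\ CB^2 .$$

*Proof:* We have $\ln(1/(\varepsilon\sqrt K))\ge\Lambda/2$ and $K\bar s\le2d$. Apply Theorems 1 and 2. ■

In this regime with $\varepsilon=1/(200K)$, it follows that order $\ln K/\ln\ln K$ blocks are necessary and sufficient for a cost of $d(\ln K)^{O(1)}$ labels.

The most direct modification of [1] is an *existing/new learner*. This is a 2-block learner whose blocks throughout each stage $k\ge2$ are the first $k-1$ groups and the $k$th group.

*Corollary 2:* Under the assumptions of Corollary 1 with $B=2$, the optimal worst-case expected number of labels for existing/new learners is $\Theta(d(\sqrt K+\Lambda))$.

*Proof:* For the lower bound, take $\ell=2$, $L=K/4$, and $\mu=\sqrt{K/1152}$. If $\mu<64$, then $K$ is bounded and Lemma 2 suffices. Otherwise every good late stage is marked, and Lemmas 1, 2, and 4 give the claim.

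For the upper bound, apply Lemma 6 with $B=2$, $h=1$, and $\mu=\lfloor\sqrt K\rfloor+1$. An existing/new learner can simulate the merge in Step 4 by giving both blocks the same coefficients. ■

**TABLE I.** Optimal number of labels under the assumptions of Corollary 1

| Setting | Order of the number of labels |
|---|---|
| Fixed feature space ($K=1$), one block | $d\Lambda$ |
| One block (the class containing $\mathrm{PAA_{TS}}$) | $dK\Lambda$ |
| Existing/new blocks | $d(K^{1/2}+\Lambda)$ |
| Two blocks | $d((K\Lambda)^{1/3}+\Lambda)$ |
| Three blocks | $d((K\Lambda)^{1/5}+\Lambda)$ |

The rule against splitting is essential. Each update of Algorithm 2 uses only two distinct pairs of coefficients, one on each side of a cut point. A learner that could return to any old cut point would therefore need only two step sizes per round. The parameter $B$ measures how much of the order of arrival remains available to the update.

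## VI. Conclusion and Future Work

On Gaussian trapezoidal streams in the regime of Corollary 1, changing only the margin-based query rule and the step size of $\mathrm{PAA_{TS}}$ cannot reduce its label cost below order $dK\ln(1/\varepsilon)$. This is the cost of learning from scratch after every arrival. With a fixed number $B$ of mergeable blocks, the optimal exponent of $K$ is $1/(2B-1)$.

Our lower bound does not cover learners that predict or update with additional vectors, as in averaging, momentum, and full-matrix second-order methods. It also excludes query rules that inspect more of the current instance than its scores. It remains open how a bounded number of auxiliary vectors changes the exponents, and what the exact dependence on $B$ is when $B$ grows with $K$.
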